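# Let the outcomes align the compliers! Causal inference with semi-IVs beyond monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two semi-instrumental variables (semi-IVs), each excluded from one potential outcome, identify marginal treatment effects (MTEs) under a joint monotonicity condition. That condition typically fails when the semi-IVs are prices, or when people select on heterogeneous direct effects. I assume instead that the marginal utility of each semi-IV is a common function of that semi-IV and of the potential outcome it affects. For bounded outcomes and two continuous exogenous semi-IVs, weighting by these marginal utilities aligns the two groups of compliers and yields a positively weighted MTE. For smooth, strictly positive data, the compatible marginal utilities are exactly the positive solutions of one linear equation. For Baire-generic such data the solution is unique up to scale, so the MTE is identified with unknown utility. Some restriction is necessary: if one only knows the direction in which each semi-IV moves choices, all such data are compatible with a zero effect for every marginal individual. Finally, consider a real-analytic generalized Roy model with scalar skills and marginal utilities strictly monotone in the outcome. If the solution is unique and nobody is treated at some value of the semi-IVs, the joint distribution of the potential outcomes among the treated is also identified.

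**Keywords:** semi-instrumental variable, monotonicity, marginal treatment effect, generalized Roy model, identification.

## 1 Introduction

Variables that move a treatment without affecting any potential outcome are rare. Variables attached to one alternative, such as its price or its tax rate, are common, and are often excluded from the outcome of the other alternative. Bruneel-Zupanc (2023) calls them *semi-IVs* and shows that a pair of them identifies MTEs. One semi-IV reveals the treated outcomes of a group of compliers, and the other reveals the untreated outcomes of a second group. The groups coincide when the monotonicity condition of Imbens and Angrist (1994) holds for both semi-IVs jointly. He singles out this condition as the main cost of the method.

The cost is highest in the settings that motivate semi-IVs. A rise in the manufacturing wage rate is worth more to a worker with more manufacturing skill. A rise in the price of diesel matters more to a driver who would use more diesel. Each semi-IV therefore moves its own group of compliers, selected on the very outcomes under study. Can semi-IVs identify causal effects in these settings?

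This paper shows that they can, because the source of the problem is observed. In both examples, the value of a semi-IV to an individual depends on her outcome in the corresponding alternative. Shifting $Z_0$ selects compliers in proportion to their marginal utility $r_0$ of $Z_0$, and reveals their $Y_1$. Since $Y_1$ determines their marginal utility $r_1$ of $Z_1$, the researcher can weight them by $r_1$. Shifting $Z_1$ selects in proportion to $r_1$, and the researcher can weight by $r_0$. Both groups then carry the weight $r_0r_1$.

The marginal utilities need not be known. The two weighted groups must have equal mass, which gives a linear equation in $(r_0,r_1)$. For smooth, strictly positive data, Theorem 1 shows that this equation exhausts the empirical content of the model. It also shows that the solution is generically unique up to scale, on any rectangle of semi-IV values, however small. The direct effects of the semi-IVs remain unrestricted, as does the dependence between outcomes and tastes.

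Theorem 2 shows that one cannot simply drop monotonicity. Without a restriction on who responds to which semi-IV, the same data are compatible with gains for all marginal individuals, with losses for all, and with no effect for any.

The failure of monotonicity can also be informative, because the response to one semi-IV carries information on the outcome that is *not* observed. Theorem 3 uses this to recover the joint distribution of the potential outcomes among the treated in a generalized Roy model. It requires scalar skills, analytic structural functions, marginal utilities strictly monotone in the outcome, the uniqueness just mentioned, and a market with no treated individual. With monotone selection, this distribution is not identified even by an IV.

**Related Literature.** Mogstad, Torgovitsky and Walters (2021) show that monotonicity with several instruments rules out heterogeneous trade-offs between them. Their weaker partial monotonicity suffices with IVs, since each IV reveals both potential outcomes of its own compliers. With semi-IVs, the known substitutes are the comparable compliers assumption of Mountjoy (2022), adapted by Bruneel-Zupanc (2023), and rank invariance across treatments (Bruneel-Zupanc and Beyhum, 2025). Neither is imposed here.

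The linear equation is a relative of the symmetry condition of Daly and Zachary (1978). Allen and Rehbeck (2019) and Bhattacharya (2019) use such conditions to identify utility indices from choice data. Chernozhukov, Fernández-Val and Newey (2019) show that derivatives of choice probabilities average the marginal utilities of indifferent individuals. The link between marginal utilities and quantities underlies Dubin and McFadden (1984). My contribution is to use these ideas to align compliers, with marginal utilities that are unknown functions of the outcome. The flow construction in Appendix A builds on Moser (1965) and on its use for demand by Kono (2025).

Joint distributions of potential outcomes are identified in the pure Roy model (Heckman and Honoré, 1990), with deterministic costs (D'Haultfœuille and Maurel, 2013), and under factor structures (Carneiro, Hansen and Heckman, 2003). Wu and Xin (2024) allow general selection but assume conditionally independent potential outcomes. Gautier and Hoderlein (2011) apply Radon transforms to non-monotone selection with excluded instruments. Theorem 3 has no excluded instrument and allows costs to depend arbitrarily on both skills.

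**Outline.** Section 2 presents the model. Section 3 gives the identification results. Section 4 applies the approach to sector choice, where it has a closed form. The longer proofs are in the appendices.

## 2 Framework

### 2.1 The model

**Potential outcomes and selection.** Everything is conditional on covariates, which I omit. The semi-IVs $Z=(Z_0,Z_1)$ range over a rectangle, rescaled to $\mathcal Z=[0,1]^2$. Outcomes lie in a compact interval $\mathcal Y$. An individual has potential outcomes $Y_d(z_d)$ and utilities $R_d(z_d)$ for $d=0,1$, all jointly measurable. She chooses

$$D(z)=\mathbf 1\{R_1(z_1)\ge R_0(z_0)\}. \tag{1}$$

We observe $Z$, $D=D(Z)$ and $Y=Y_D(Z_D)$.

**Assumption 1 (Valid semi-IVs).** *$Z$ is independent of $(Y_0(\cdot),Y_1(\cdot),R_0(\cdot),R_1(\cdot))$. Each $R_d$ is continuous and strictly increasing.*

Each semi-IV thus makes its own alternative more attractive to everyone. The next assumption replaces joint monotonicity.

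**Assumption 2 (Own-outcome valuation).** *There are positive $C^\infty$ functions $r_0,r_1$ on $\mathcal Y\times[0,1]$ such that, for every individual,*

$$R_d(t)=R_d(0)+\int_0^t r_d(Y_d(s),s)\,ds. \tag{2}$$

Write $r=(r_0,r_1)$ and $C=R_0(0)-R_1(0)$.

**Data.** The data are the laws of $(Y,D)$ given $Z=z$, for $z\in\mathcal Z$. Let $\mathbb E_z$ be the corresponding expectation, $P(z)=\mathbb E_z[D]$, $D_1=D$, $D_0=1-D$ and $\partial_d=\partial/\partial z_d$.

Call the data *regular* if the density $f_d(y,z)$ of $(Y,D=d)$ given $Z=z$ is $C^\infty$ and positive on $\mathcal Y\times\mathcal Z$, and

$$b_d:=-\partial_{1-d}f_d>0,\qquad d=0,1.$$

Assumption 1 already implies $b_d\ge0$. Regularity is used only where stated.

### 2.2 Discussion about the model

**What is left free.** The joint law of $(Y_0(\cdot),Y_1(\cdot),C)$ is arbitrary. Direct effects may differ across individuals in size and sign, and ranks need not be preserved across treatments or across values of $Z$.

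**The role of monotonicity.** Each individual is indifferent along an increasing curve in $\mathcal Z$, with slope $r_0(Y_0(z_0),z_0)/r_1(Y_1(z_1),z_1)$. When two such curves cross, some change in $Z$ moves one individual into treatment and the other out. Joint monotonicity forbids crossings. Assumption 2 allows them.

### 2.3 Examples

**Example 1 (Sector choice).** Let $Y_d(t)=q_d(t,U_d)$ be strictly increasing in a scalar skill $U_d$, and let $R_d(t)=v_d(Y_d(t),t)+\epsilon_d$. Then $R_d'(t)$ is a function of $(U_d,t)$, hence of $(Y_d(t),t)$. Assumption 2 holds when this function is smooth and positive. Skills and tastes may be arbitrarily dependent.

**Example 2 (Prices and taxes).** Suppose the outcome is chosen, so that $R_d(t)=\max_y\{v_d(y,t)+\varepsilon_d(y)\}$, where $\varepsilon_d(\cdot)$ is an arbitrary individual-specific function and $v_d$ is smooth with $\partial_tv_d>0$. The envelope theorem (Milgrom and Segal, 2002) gives (2) with $r_d=\partial_tv_d$.

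In fuel demand with quasi-linear utility, $z_d$ is minus the fuel price and $r_d$ is proportional to $y$. In location choice with net-of-tax rate $n$ and utility of income $u$, the marginal utility is $y\,u'(ny)$.

**Example 3 (Additive index).** If $r_d$ does not depend on $y$, then $D=\mathbf 1\{u_1(Z_1)-u_0(Z_0)\ge C\}$. This is the selection rule in the application and the discrete-treatment model of Bruneel-Zupanc (2023). Monotone rules with a non-additive index are not covered by Assumption 2.

## 3 Identification

### 3.1 Marginal treatment effects and responses

#### 3.1.1 Treatment parameters definition

Index an individual's indifference curve by her utility level:

$$\zeta(s)=\big(R_0^{-1}(s),R_1^{-1}(s)\big),\qquad s\in S:=R_0([0,1])\cap R_1([0,1]).$$

The set $S$ may be empty. Define a finite measure $M$ on triples $(y_0,y_1,z)$ by

$$\int h\,dM=\mathbb E\int_S h\big(Y_0(\zeta_0(s)),Y_1(\zeta_1(s)),\zeta(s)\big)\,ds. \tag{3}$$

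Given $z$, this is a positively weighted law of the two potential outcomes of the individuals who are indifferent at $z$. When $C$ has a continuous density given the outcome paths, the weight is $r_0r_1$.

The marginal treatment responses and effect are

$$\mathrm{MTR}_d(z)=\mathbb E_M[y_d\mid z],\qquad \mathrm{MTE}(z)=\mathrm{MTR}_1(z)-\mathrm{MTR}_0(z).$$

In Example 3 the weights are constant given $z$. This is then the MTE of Heckman and Vytlacil (2005), at resistance $P(z)$ and semi-IV values $z$.

#### 3.1.2 Identification

A set is *meager* if it is a countable union of nowhere dense sets. In a Baire space, the complement of a meager set is dense, and a property that holds there is called *generic*.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

**(a) Alignment.** *For $d=0,1$, every bounded measurable $g$ and every $\psi\in C_c^1((0,1)^2)$,*

$$\int\partial_{1-d}\psi(z)\,\mathbb E_z\big[g(Y)\,r_d(Y,z_d)\,D_d\big]\,dz=\int\psi(z)\,g(y_d)\,dM. \tag{4}$$

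*Hence $r$ and the data determine the laws of $y_0$ and of $y_1$ given $z$ under $M$, for $M$-almost every $z$. Moreover, $\theta=r$ solves*

$$\partial_0\mathbb E_z[\theta_1(Y,z_1)D_1]=\partial_1\mathbb E_z[\theta_0(Y,z_0)D_0] \tag{5}$$

*in the sense of distributions. With regular data,*

$$\mathrm{MTR}_d(z)=\frac{\partial_{1-d}\,\mathbb E_z[Y\,r_d(Y,z_d)D_d]}{\partial_{1-d}\,\mathbb E_z[r_d(Y,z_d)D_d]}. \tag{6}$$

**(b) Sharpness.** *Regular data are generated by some population with given positive $C^\infty$ marginal utilities if and only if these solve (5). The identified set for the MTE is therefore the image of the positive $C^\infty$ solutions of (5) under (6).*

**(c) Generic point identification.** *Fix $r$, and let $\mathcal F(r)$ be the set of regular data that populations with marginal utilities $r$ can generate. With the $C^\infty$ topology, $\mathcal F(r)$ is a nonempty Baire space. Outside a meager subset of it, every continuous solution of (5) is a multiple of $r$. For such data, $r$ is identified up to scale and the MTE is identified on $\mathcal Z$.*

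**Proof of (a).** Fix an individual and a value of $z_d$. Up to a tie, she chooses $d$ when $R_{1-d}(z_{1-d})<R_d(z_d)$. Since $\psi$ vanishes on the boundary,

$$\int_0^1\partial_{1-d}\psi(z)\,D_d(z)\,dz_{1-d}=\psi\big(\zeta(R_d(z_d))\big)\,\mathbf 1\{R_d(z_d)\in S\}.$$

Multiply by $g(Y_d(z_d))\,r_d(Y_d(z_d),z_d)$ and integrate over $z_d$. By (2), the substitution $s=R_d(z_d)$ has $ds=r_d\,dz_d$, so the result is $\int_S\psi(\zeta(s))\,g(Y_d(\zeta_d(s)))\,ds$. Taking expectations and using independence gives (4).

With $g=1$, the right side of (4) does not depend on $d$, which is (5). With regular data, integrating (4) by parts shows that $(y_d,z)$ has density $r_db_d$ under $M$. This gives (6). ∎

Parts (b) and (c) are proved in Appendices A and B.

**Link with the unweighted formula.** Setting $r_d=1$ in (6) gives the formula of Bruneel-Zupanc (2023), which can report an effect where there is none. Let $Y_0=Y_1=U>0$, $r_0=y$ and $r_1=1$, with $C$ normal and independent of $U$. That formula returns the variance of $U$ divided by its mean, both taken among indifferent individuals. Formula (6) returns zero.

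**When genericity is not needed.** Factors of $r_d$ that depend only on $z_d$ cancel in (6). With unit prices and quasi-linear utility, one therefore just weights by $Y$.

More generally, suppose $r_d(\cdot,t)$ lies in a known $K$-dimensional space, as it does when $Y$ takes $K$ values, and the moments in (5) are continuously differentiable. On an $n\times n$ grid, (5) gives $n^2$ linear equations in $2nK$ unknowns. If their rank is $2nK-1$, then $r$ is identified up to scale on the grid.

**Limits of part (c).** Uniqueness in (5) is a completeness condition on observables, and (c) gives no stability bound. Simple designs can be exceptional. For example, let $Y$ be uniform and independent of $(D,Z)$, with $P(z)=\Phi(z_1-z_0)$. Any two functions of $y$ with equal integrals then solve (5), and the sign of the MTE is not identified unless $r$ is restricted.

### 3.2 Why some restriction is needed

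Without Assumption 2, regular data do not even reveal the sign of the effect at the margin.

**Theorem 2.** *Take any regular data. Let $\tau:\mathcal Y\times\mathcal Z\to\mathcal Y$ be $C^\infty$, with $\partial_y\tau>0$ and each $\tau(\cdot,z)$ onto. Some population satisfying Assumption 1 generates the data and has*

$$Y_1(z_1)=\tau(Y_0(z_0),z)$$

*for every individual and every $z$ at which she is indifferent.*

The proof is in Appendix A. With $\tau(y,z)=y$, the treatment has no effect on any marginal individual. Taking $\tau(y,z)>y$ or $\tau(y,z)<y$ in the interior of $\mathcal Y$ makes almost all of them gain or lose. This holds however large the rectangle, and even when the data also fit a monotone model.

### 3.3 Other treatment effects

**Several treatments.** Suppose there are more alternatives, each with its own semi-IV. Hold the additional semi-IVs fixed, and let $\bar R$ be the best utility outside $\{0,1\}$. Let $D_d$ indicate the choice of $d$. The proof of (4) then applies with $S$ replaced by $S\cap(\bar R,\infty)$. Given $r$, margin-specific MTEs are thus identified without a comparable compliers assumption.

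**Direct effects and the distribution of gains.** Under the monotone rule of Example 3, choices depend on $C$ alone. Changing the coupling of $Y_0(\cdot)$ and $Y_1(\cdot)$ given $C$ leaves the data unchanged, so their joint law is not identified. Outcome-dependent marginal utilities change this.

**Assumption 3 (Analytic generalized Roy model).** *For $d=0,1$, every individual has $Y_d'(t)=\rho_d(Y_d(t),t)$. The functions $\rho_d$ and $r_d$ are real-analytic on a neighborhood of $\mathcal Y\times[0,1]$, and $\partial_yr_d$ has no zero there.*

This is Example 1 with skill $U_d=Y_d(0)$ and direct effect $\rho_d$. Ranks are preserved within each sector as its semi-IV moves. The law of $(U_0,U_1,C)$ is unrestricted.

**Theorem 3.** *Let Assumptions 1–3 hold, and fix the scale of utility. Suppose that*

1. *$P(0,0)=0$, and $Y$ has infinite support given $Z=(0,0)$;*
2. *every real-analytic solution of (5) is a multiple of $r$.*

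*Then $r$ and $\rho$ are identified, as is the law of $(Y_0(\cdot),Y_1(\cdot),C)$ on the event $\{R_1(1)>R_0(0)\}$. In particular, the joint distribution of the potential outcomes among those treated at $z$ is identified for every $z\ne(0,1)$ with $P(z)>0$.*

*The two conditions hold generically in the following sense. Fix $(r,\rho)$, a number $\bar c>0$, and nondegenerate compact intervals $\mathcal U_d$ of initial values whose paths stay in $\mathcal Y$. Among $C^\infty$ densities of $(U_0,U_1,C)$ on $\mathcal U_0\times\mathcal U_1\times\mathbb R$ that vanish for $c\notin[0,\bar c]$, the conditions fail only on a meager set.*

The requirement $P(0,0)=0$ is the usual support condition for identifying the average effect on the treated with an IV. The propensity score need not approach one.

The idea of the proof, given in Appendix C, is as follows. Fix $U_1$. Varying $z_1$ traces out the distribution of $R_0(z_0)-R_1(0)$. Varying $z_0$ changes the weight of the unobserved skill $U_0$ in this quantity. Together, these distributions determine the law of $(U_0,C)$ given $U_1$.

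## 4 Application: sector choice with unobserved skill prices

Following Heckman and Sedlacek (1985), let earnings be a skill price times a skill, and add a taste for each sector:

$$Y_d(t)=\pi_d(t)S_d,\qquad R_d(t)=Y_d(t)+\epsilon_d .$$

The prices $\pi_d$ are unknown, smooth and positive, with $\eta_d:=\pi_d'/\pi_d>0$. Assume $\mathcal Y\subset(0,\infty)$, and that $\epsilon_0-\epsilon_1$ has a bounded continuous density $p(\cdot\mid S_0,S_1)$. Here $r_d=\eta_d(t)\,y$, so (6) applies with weight $Y$. Because utility is linear in earnings, local variation identifies more, with no genericity or support condition.

Define the observable moments $N_d(k)=\mathbb E_z[Y^kD_d]$. Also define

$$I[\phi]=\mathbb E\big[\phi\;p(Y_1-Y_0\mid S_0,S_1)\big],$$

with outcomes evaluated at $z$. Then $I[\phi]/I[1]$ is the *unweighted* mean of $\phi$ among workers indifferent at $z$.

**Proposition 4.** *Let Assumption 1 hold in this model. At any interior $z$ with $\partial_1P(z)>0$ and $N_0(-1)\ne N_1(-1)$, the following are identified from the data near $z$: $\eta_0(z_0)$, $\eta_1(z_1)$, and the first three moments of $Y_1-Y_0$ among indifferent workers.*

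**Proof.** Condition on $(S_0,S_1)$ and differentiate $N_d(k)$ under the expectation. This gives

$$I[Y_d^kY_{1-d}]=-\frac{\partial_{1-d}N_d(k)}{\eta_{1-d}},\qquad I[Y_d^{k+1}]=\frac{\partial_dN_d(k)}{\eta_d}-kN_d(k). \tag{7}$$

Thus $I[Y_0Y_1]$ and $I[1]$ can each be computed from either sector. With $x_d=1/\eta_d$,

$$x_0\,\partial_0N_1(1)=x_1\,\partial_1N_0(1),\qquad x_1\,\partial_1N_1(-1)-x_0\,\partial_0N_0(-1)=N_0(-1)-N_1(-1).$$

Since $\partial_1P>0$, we have $I[Y_0Y_1]>0$, so the first equation determines $x_0/x_1$. The second has a nonzero right side, so it determines the scale. Equation (7) then gives every moment of $(Y_0,Y_1)$ of total degree at most three. ∎

## 5 Conclusion

Semi-IVs do not need joint monotonicity when the value of each one is governed by the outcome it affects. The outcome then tells the researcher how to reweight the compliers, and a linear equation on observables characterizes the admissible weights. Estimation of the weights when they are unknown and infinite-dimensional is left open.

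## Appendix A: Constructing populations from the data

Take regular data. For $d=0,1$, let $y_d(u,z)$ be any $C^\infty$ function such that $\partial_uy_d>0$ and $y_d(\cdot,z)$ maps $[0,1]$ onto $\mathcal Y$.

**Indifference curves.** On the cube of points $(z_0,z_1,u)$, define the vector field $(F_0,F_1,J)$ by

$$F_d=b_d(y_d(u,z),z)\,\partial_uy_d(u,z)>0,\qquad J=-\int_0^u(\partial_0F_0+\partial_1F_1)\,du'.$$

It is smooth and divergence-free. A change of variables gives $\int_0^1F_0\,du=\partial_1P$ and $\int_0^1F_1\,du=-\partial_0P$. Hence $J=0$ at both $u=0$ and $u=1$.

Every point therefore lies on a unique trajectory. Each trajectory starts on $\{z_0=0\}\cup\{z_1=0\}$, increases strictly in $z_0$ and $z_1$, and ends on $\{z_0=1\}\cup\{z_1=1\}$.

Treat trajectories as individuals, with mass $F_d\,dz_{1-d}\,du$ on the starting face $\{z_d=0\}$. Their total mass is $P(0,1)-P(1,0)$. Flux is conserved along tubes of trajectories, so they cross each plane $\{z_d=t\}$ with distribution $F_d\,dz_{1-d}\,du$.

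Add a mass $P(1,0)$ of individuals with $R_1(0)>R_0(1)$, and a mass $1-P(0,1)$ with $R_0(0)>R_1(1)$. The total mass is now one.

**Outcomes.** If an individual's trajectory passes through $(z,u)$, set $Y_d(z_d)=y_d(u,z)$ for both $d$.

Let $z^+$ denote $z$ with $z_{1-d}$ replaced by $1$. Wherever $Y_d(z_d)$ is still undefined, set it to the $\xi$-quantile of $Y$ given $D=d$ and $Z=z^+$, where $\xi$ is an independent uniform variable.

**The data are reproduced.** Give each individual any continuous, strictly increasing utilities that are equal along her trajectory. Her indifference set is then the projection of that trajectory on $\mathcal Z$. Fix $z$ and $d$. Two groups choose $d$.

The first group consists of those whose trajectory reaches the level $z_d$ at a value of the other coordinate above $z_{1-d}$. Their outcome and crossing point have joint density $b_d$. They therefore contribute $f_d(y,z)-f_d(y,z^+)$ to the outcome density.

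The second group consists of those who always choose $d$, together with those whose trajectory ended on $\{z_{1-d}=1\}$ before reaching $z_d$. For $d=1$ and $d=0$ respectively, their mass is

$$P(1,0)+\int_0^{z_1}\partial_1P(1,x)\,dx=P(z^+),\qquad 1-P(0,1)-\int_0^{z_0}\partial_0P(x,1)\,dx=1-P(z^+).$$

By the choice of their outcomes, they contribute $f_d(y,z^+)$.

Those whose trajectory starts above the level $z_d$ have $R_d(z_d)<R_{1-d}(0)$ and do not choose $d$. The total density is thus $f_d(y,z)$.

**Proof of Theorem 2.** Take $y_0$ affine in $u$ and $y_1=\tau(y_0,z)$. Set both utilities equal to the flow time along the trajectory, and extend them to continuous, strictly increasing functions. ∎

**Proof of Theorem 1(b).** Necessity is part (a). For sufficiency, let $r$ be a positive $C^\infty$ solution of (5), so that

$$H(z):=\int r_0b_0\,dy=\int r_1b_1\,dy>0.$$

Let $y_d(u,z)$ be the $u$-quantile of the density $r_db_d/H$. It is smooth, with $\partial_uy_d=H/(r_db_d)$. Therefore $r_0F_0=r_1F_1=H$.

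Define utilities by (2), with $C$ chosen to make them equal at the start of the trajectory. Both then grow at rate $H$ along it, so they remain equal. For the two added groups, take $C$ sufficiently negative or positive. This population satisfies Assumptions 1 and 2 and generates the data. ∎

## Appendix B: Generic uniqueness

For a continuous pair $\theta$, write the discrepancy in (5) as

$$T\theta(z)=\partial_1\mathbb E_z[\theta_0D_0]-\partial_0\mathbb E_z[\theta_1D_1].$$

Fix $r$ and smooth paths $q_d(t,u_d)\in\mathcal Y$, with $u_d$ in a nondegenerate compact interval $\mathcal U_d$. Put

$$a_d(t,u_d)=\int_0^tr_d(q_d(s,u_d),s)\,ds,\qquad G(u,z)=a_1(z_1,u_1)-a_0(z_0,u_0).$$

A smooth density $\varphi$ of $(U_0,U_1,C)$ defines a population with $D(z)=\mathbf 1\{G(U,z)\ge C\}$. Its discrepancy is

$$T_\varphi\theta(z)=\int\Delta_\theta(u,z)\,\varphi(u,G(u,z))\,du,\qquad \Delta_\theta=\theta_1r_0-\theta_0r_1, \tag{B.1}$$

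where $\theta_d$ and $r_d$ are evaluated at $(q_d(z_d,u_d),z_d)$.

Let $V$ be a nonempty open subset of the interior of $\mathcal U_0\times\mathcal U_1\times\mathcal Z$. Let $\Theta(V,n)$ be the set of continuous $\theta$ with $\sup|\theta|\le n$ and $\Delta_\theta\ge1$ on $V$.

Pick $(u^*,z^*)\in V$, set $c^*=G(u^*,z^*)$, and define

$$\varphi_\delta(u,c)=\delta^{-3}\chi\big((u-u^*,c-c^*)/\delta\big).$$

Here $\chi$ is a smooth density supported in the unit ball, with $\chi(0)>0$.

**Lemma B.** *Suppose the data satisfy $|\partial_{1-d}^N\mathbb E_z[g(Y)D_d]|\le K_N\sup|g|$ for all $N$, $d$, $z$ and continuous $g$. For each integer $m\ge1$ and all small enough $\delta$,*

$$\inf_{\theta\in\Theta(V,n)}\ \sup_z\big|T\theta(z)+\delta^mT_{\varphi_\delta}\theta(z)\big|>0.$$

**Proof.** Let $h=\sqrt\delta$, $N=2m+1$ and $z^{ij}=(z_0^*-ih,\,z_1^*+jh)$. Define the mixed difference

$$Lw=\sum_{i,j=0}^N(-1)^{i+j}\binom Ni\binom Nj\,w(z^{ij}).$$

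Because $\theta_1$ does not depend on $z_0$, the term $\partial_0\mathbb E_z[\theta_1D_1]$ has an $N$-th derivative in $z_0$ bounded by $nK_{N+1}$. Summing first over $i$ shows that $L$ maps this term to $O(h^N)$. The other term is handled by summing first over $j$. Hence $|LT\theta|\le K\delta^{m+1/2}$, uniformly over $\Theta(V,n)$.

Now let $|u-u^*|\le\delta$ and $(i,j)\ne(0,0)$. For small $\delta$,

$$G(u,z^{ij})\ge c^*-O(\delta)+\sqrt\delta\,\min r>c^*+\delta,$$

so $T_{\varphi_\delta}\theta(z^{ij})=0$.

At $z^*$, since $G$ is Lipschitz and $\chi(0)>0$, the integrand in (B.1) is at least a constant times $\delta^{-3}$ on a disc of radius proportional to $\delta$. It is nonnegative elsewhere. Thus $LT_{\varphi_\delta}\theta\ge1$ for small $\delta$.

It follows that $L(T\theta+\delta^mT_{\varphi_\delta}\theta)\ge\delta^m/2$ for small $\delta$. Since $|Lw|\le4^N\sup|w|$, the lemma follows. ∎

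**Proof of Theorem 1(c).** Take $q_d(t,u)=u$ and $\mathcal U_d=\mathcal Y$.

By part (b), $\mathcal F(r)$ is the set of regular data for which $r$ solves (5). This is a relatively open subset of a closed affine subspace of $C^\infty(\mathcal Y\times\mathcal Z)^2$, hence a Baire space. It contains the data generated by uniform $U$ and an independent normal $C$.

Suppose a continuous $\theta$ is not a multiple of $r$. The ratios $\theta_1/r_1$ and $\theta_0/r_0$ depend on disjoint variables, so they cannot be identically equal. Thus $\Delta_\theta\not\equiv0$, and a multiple of $\theta$ lies in some $\Theta(V,n)$, with $V$ from a fixed countable base. It suffices to show that the data admitting a solution in a given $\Theta(V,n)$ form a nowhere dense set.

Take $f\in\mathcal F(r)$ and $k\ge1$, and let $f^\delta$ be the data generated by $\varphi_\delta$. These data are smooth and satisfy (5) with $r$. Their densities and their functions $b_d$ are nonnegative, and their $C^k$ norm is $O(\delta^{-k-3})$. With $m=k+4$, the mixture

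$$f'=\frac{f+\delta^mf^\delta}{1+\delta^m}$$

lies in $\mathcal F(r)$ and tends to $f$ in $C^k$ as $\delta\to0$.

By Lemma B, the discrepancy under $f'$ is bounded away from zero on $\Theta(V,n)$. Since $\sup|\theta|\le n$, this remains true for all data close enough to $f'$ in $C^1$. Every neighborhood of $f$ therefore contains a nonempty open set of data with no solution in $\Theta(V,n)$. ∎

**Proof of the genericity claim in Theorem 3.** The stated densities form a closed subset of a Fréchet space, hence a Baire space. Each satisfies condition 1 and the hypothesis of Lemma B.

Let $q_d$ be the flow of $\rho_d$, and use only sets $V$ inside the nonempty open set $\{0<G<\bar c\}$. Then $\varphi_\delta$ is an admissible density for small $\delta$. If $\theta$ is analytic and not a multiple of $r$, the analytic function $\theta_1r_0-\theta_0r_1$ cannot vanish on an open set. So a multiple of $\theta$ again lies in one of countably many sets $\Theta(V,n)$.

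The mixture $(\varphi+\delta^{k+4}\varphi_\delta)/(1+\delta^{k+4})$ tends to $\varphi$ in $C^k$. By Lemma B it has no solution in $\Theta(V,n)$, and by (B.1) neither do nearby densities. Each exceptional set is thus nowhere dense. ∎

## Appendix C: Identification of the joint distribution

I use the following special case of Theorem 1.8 of Mazzucchelli, Salo and Tzou (2023), which extends Boman and Quinto (1987).

**Support theorem.** *Let $X\subset\mathbb R^2$ be open, and let $\beta(x,t)$ be real-analytic on $X\times(0,1)$. Suppose that for each $t$, the map $x\mapsto(\beta,\partial_t\beta)$ is injective with invertible differential. Let $\nu$ be a compactly supported signed measure on $X$ that, near $x_0$, vanishes on one side of the level curve of $\beta(\cdot,t_0)$ through $x_0$. If the image of $\nu$ under $\beta(\cdot,t)$ vanishes on a fixed neighborhood of $\beta(x_0,t_0)$ for all $t$ near $t_0$, then $\nu$ vanishes near $x_0$.*

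Consider a second population that satisfies Assumptions 1–3 and generates the same data. Mark its objects with tildes. Let $q_d$ be the flow of $\rho_d$, so that $Y_d(t)=q_d(t,U_d)$ with $\partial_uq_d>0$. Let $\mathcal U_d$ be the compact interval of initial values whose paths stay in $\mathcal Y$, and define $a_d$ as in Appendix B.

**Step 1: marginal utilities.** By Theorem 1(a), $\tilde r$ solves (5). Condition 2 and the scale normalization give $\tilde r=r$.

**Step 2: the direct effect on $Y_0$.** Since $P(0,0)=0$, we have $C>0$ almost surely in both populations. Nobody is treated at $(t,0)$, so the law of $Y_0(t)$ is observed. Its quantiles satisfy

$$Q_t(\alpha)=q_0(t,Q_0(\alpha))=\tilde q_0(t,Q_0(\alpha)).$$

Differentiating in $t$ shows that $\rho_0(\cdot,t)$ and $\tilde\rho_0(\cdot,t)$ agree at infinitely many points of $\mathcal Y$. By analyticity they are equal.

**Step 3: the direct effect on $Y_1$.** For one individual, let $e_d(t)=1/r_d(Y_d(t),t)$, and let $\psi\in C_c^1((0,1)^2)$. Integrate first in $z_d$, then substitute $s=R_{1-d}(z_{1-d})$. This gives

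$$\int D_d(z)\,\partial_d\big(\psi(z)e_d(z_d)\big)\,dz=-\int_S\psi\,e_0\,e_1\,ds,$$

where the integrand on the right is evaluated at $\zeta(s)$. The right side does not depend on $d$. Taking expectations, the quantity

$$\int\Big\{\partial_d\psi\;\mathbb E_z[D_d/r_d]+\psi\;\mathbb E_z\big[D_d\,(\partial_t+\rho_d\partial_y)(1/r_d)\big]\Big\}\,dz$$

is the same for $d=0$ and $d=1$.

Subtract the corresponding identity for the second population. By Steps 1 and 2, what remains is $\mathbb E_z[\theta_1D_1]=0$ for almost every $z$, where

$$\theta_1=(\rho_1-\tilde\rho_1)\,\partial_y(1/r_1).$$

So $(0,\theta_1)$ is an analytic solution of (5), and condition 2 forces $\theta_1=0$. Since $\partial_yr_1$ has no zero, $\tilde\rho_1=\rho_1$. The two populations therefore share $q_d$ and $a_d$.

**Step 4: the law of skills and costs.** Let $\lambda$ and $\tilde\lambda$ be the two laws of $(U_0,U_1,C)$, and set $\beta(u_0,c,t)=c+a_0(t,u_0)$.

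For treated individuals, $U_1$ is recovered from $Y$. For every Borel set $E$, the data therefore determine

$$\Pr\{U_1\in E,\ \beta(U_0,C,t)\le a_1(z_1,U_1)\}.$$

As $z_1$ varies, $a_1(z_1,u_1)$ increases continuously from $0$ to $a_1(1,u_1)$. So for each $t$, the two laws of $(U_1,\beta)$ agree on $\{0<\beta\le a_1(1,U_1)\}$.

Fix $s>0$ and a Borel set $E\subset\{u_1:a_1(1,u_1)\ge s\}$. Define the compactly supported signed measure

$$\nu(B)=(\lambda-\tilde\lambda)\{(U_0,C)\in B,\ C\le s,\ U_1\in E\}.$$

Since $a_0\ge0$, the event $\beta<s$ implies $C<s$. Hence the image of $\nu$ under $\beta(\cdot,t)$ vanishes on $(-\infty,s)$ for every $t$.

The function $\beta$ extends analytically to $u_0$ in an open interval containing $\mathcal U_0$. After shrinking this interval,

$$\partial_{u_0}\partial_t\beta=\partial_yr_0\cdot\partial_uq_0\ne0$$

throughout. Also $\partial_c\beta=1$, and $\partial_t\beta$ does not depend on $c$. So $(u_0,c)\mapsto(\beta,\partial_t\beta)$ is injective with invertible differential.

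Suppose the support of $\nu$ meets $\{c<s\}$. For small $t_0>0$, the minimum of $\beta(\cdot,t_0)$ over this support is then below $s$, and is attained at some point $x_0$. The measure $\nu$ vanishes on one side of the level curve through $x_0$. By the support theorem, it vanishes near $x_0$, which is a contradiction. Thus $\nu=0$ on $\{c<s\}$.

Letting $E$ vary and $s$ run over the positive rationals gives $\lambda=\tilde\lambda$ on $\{c<a_1(1,u_1)\}$. This set is the event $\{R_1(1)>R_0(0)\}$, and it contains everyone treated at any $z\ne(0,1)$. ∎
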